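# LEARNING WITHOUT A TEACHER AT THE BAYES RISK REQUIRES REMEMBERING THE OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A waveform with $d$ unknown coordinates, drawn from an isotropic gaussian prior, is switched on and off at random in white gaussian noise. With a teacher, $d+1$ stored numbers suffice for optimum detection. We ask what must be stored when there is no teacher.

Consider a machine which has received $n\ge d$ observations, with $n/d$ fixed and $d$ large. We prove that if its later risks are close enough to the Bayes risks, then its memory contains an accurate copy of almost every observation, including those which were pure noise. The copies can be recovered, up to order and sign, by a decoder which knows the waveform and has unlimited computing power. The reason is a stable, high-dimensional form of the minimal sufficiency of the unordered sample. This form holds for every finite alphabet of two or more signal amplitudes.

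We also find the size of the smallest detector which stays within $\epsilon$ of the Bayes risk at every decision. It is of order $d^2\epsilon^{-1/3}$ bits, up to a factor $\log d$, for $\epsilon$ between a small negative power of $d$ and a small constant.

## I. INTRODUCTION

This report studies how far a machine can summarize an unclassified learning sequence and still go on learning at the optimum rate. For an unknown waveform in noise, we find a long initial period in which any adequate summary is an approximate copy of the sequence.

### A. THE STORAGE PROBLEM

Fralick [Ref. 1] put the Bayes rule for learning without a teacher in recursive form. By quantizing the unknown parameter he obtained machines whose size does not grow with time. He held that a learning system is worthwhile when it stores less than its observations would occupy, and he left open the structure of the best system with limited memory.

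A grid for a waveform with $d$ coordinates has exponentially many points. When $d$ is large, the quantized machine is therefore far bigger than any learning sequence of moderate length. It remains to decide whether some other machine can be both nearly optimum and much smaller than its data.

### B. EXACT AND APPROXIMATE SUFFICIENCY

The classical theory shows that, apart from exponential families, regular models have no sufficient statistic of fixed dimension [Refs. 2, 3]. That theory does not answer our question, because its conclusion disappears under small errors. In a regular model with $d$ fixed and $n$ large, an efficient estimate alone is approximately sufficient [Refs. 4, 5].

We show that the obstruction survives small errors when $n$ and $d$ are comparable. The error allowed per decision does not shrink with the dimension.

### C. RELATED WORK

Hayashi and Tan [Ref. 5] found the size of approximately sufficient statistics in fixed dimension. Huggins, Adams, and Broderick [Ref. 6] constructed such statistics from polynomial approximations to the log likelihood. Manoel et al. [Ref. 7] analyzed a particular streaming approximation to Bayes inference for high-dimensional mixtures.

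Lower bounds on memory have developed rapidly since the work of Raz [Ref. 8]. Dudeja and Hsu [Ref. 9] obtained superlinear bounds for mixtures whose separation vanishes with $d$. Pensia et al. [Ref. 10] treated mixtures at constant distance from a single gaussian. For two components and $O(d)$ observations, they showed that testing for the mixture takes $\Omega(d^{5/4})$ bits. These results concern success at a coarse task, whereas ours concern closeness to the Bayes risk.

The closest results in spirit are those of Brown et al. [Refs. 11, 12]. They constructed labeled problems with many subpopulations, in which an accurate learner must retain an amount of information comparable to the size of its sample. In our problem a single vector describes the whole population. Our conclusion also identifies what is stored: nearly all of the observations, to any prescribed relative accuracy.

Our proof identifies observations through a third-derivative tensor. Such tensors were used by Janzamin, Sedghi, and Anandkumar [Ref. 13] to identify the units of a neural network, and by Wang, Lee, and Lei [Ref. 14] to recover data from a network's gradient. The new step is to show that *every* nearly sufficient statistic nearly determines this tensor. The machine in our upper bound is a bias-corrected version of the classical one-step estimator [Ref. 4].

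### D. PLAN AND PRINCIPAL RESULTS

Chapter II describes the model and shows that approximate sufficiency implies reconstruction (Theorem 1). Chapter III draws the same conclusion from nearly optimum decisions (Theorem 2). Chapter IV determines the size of the smallest nearly optimum detector (Theorem 3). The proofs are in the appendixes.

## II. APPROXIMATELY SUFFICIENT STATISTICS

### A. THE MODEL

The observations are

$$X_t=Z_tS/\sqrt d+N_t,\qquad t=1,2,\dots \tag{2.1}$$

The waveform $S$ and the noise vectors $N_t$ are standard normal in $\mathbb R^d$. The amplitudes $Z_t$ have a common known law on a finite subset of $\mathbb R$. All these variables are independent. On-off keying, antipodal keying, and multilevel amplitude modulation are special cases.

Write $X^n=(X_1,\dots,X_n)$ and $\tau=n/d$. A *statistic* $M$ is any function of $X^n$ and of independent randomness. The information about the waveform which it discards is $I(S;X^n\mid M)$, measured in nats. This is zero exactly when $M$ is sufficient.

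The letters $c$ and $C$ denote positive constants which may change from line to line. All constants depend only on the law of $Z$ and on the cost ratio introduced in Chapter III.

### B. RECONSTRUCTION

**Definition.** The *reconstruction error* of $M$ is

$$D(M)=\inf_{\mathcal L}\ E\,\frac1{nd}\sum_{t=1}^n\min_{x\in\mathcal L}\|X_t-x\|^2 . \tag{2.2}$$

The infimum is over lists $\mathcal L$ of at most $2n$ vectors computed, possibly at random, from $(M,S)$.

Our list will consist of $n$ vectors and their negatives. Since $\|X_t\|^2$ is close to $d$, the quantity $D(M)$ is a relative squared error.

Suppose that $M$ consists of $B$ bits together with an independent random seed. Then

$$B\ \ge\ \frac{nd}{2}\log_2\frac1{D(M)}-n\log_2(2n). \tag{2.3}$$

Indeed, a further $n\log_2(2n)$ bits specify the nearest list element to each observation. Given $S$, the differential entropy of $X^n$ is at least that of the noise, and Shannon's lower bound for squared error gives (2.3).

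Taking $B=0$ shows that the waveform alone is of essentially no use to the decoder. Some side information must nevertheless be allowed. A statistic could hide $X^n$ at a random position among $d$ independent decoy sequences. It would discard at most $\ln(d+1)$ nats, yet by itself it would not reveal which sequence was real.

### C. THE RECONSTRUCTION THEOREM

We work in the range

$$d\ge d_0,\qquad d\le n\le d^{1+c_0},\qquad d^{-c_0}\le\delta\le\tfrac12 . \tag{2.4}$$

**Theorem 1.** Let $Z$ take finitely many values, and at least two with positive probability. There are positive constants $\kappa,c_0,d_0$ such that, in the range (2.4), every statistic with

$$I(S;X^n\mid M)\le\delta^{\kappa}\,\frac{d^3}{n^2} \tag{2.5}$$

satisfies $D(M)\le\delta$. The conclusion still holds if $S$ in (2.5) is replaced by $S+\sqrt\eta\,G$, where $G$ is an independent standard normal vector and $0\le\eta\le\delta^\kappa d/n$.

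For fixed $n/d$, condition (2.5) allows a fixed positive loss for each coordinate of $S$.

Some hypothesis on $Z$ is necessary. If a teacher supplies the amplitudes, then $\sum Z_tX_t$ and $\sum Z_t^2$ are sufficient. If the amplitudes are unknown but gaussian, the first two sample moments are sufficient.

The proof is in Appendix A and runs as follows. Take two learning sequences compatible with the same $M$ and $S$. Condition (2.5) forces their smoothed log posterior densities to have nearly the same gradient. Gaussian averaging then forces their averaged third derivatives to agree. Each third derivative is approximately a weighted sum of the tensors $X_t^{\otimes3}$. Two such sums of nearly orthogonal cubes can agree only term by term.

## III. THE MEMORY OF A NEARLY OPTIMUM DETECTOR

### A. MACHINES AND RISKS

We now specialize to detection. Let $Z=a>0$ with probability $p\in(0,1)$, and let $Z=0$ otherwise. The signal is $\theta=aS/\sqrt d$, and its mean energy is $\lambda=a^2$.

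A *machine* computes each new state from its previous state and the new observation. It decides whether $X_{t+1}$ contains the signal from $X_{t+1}$ and its state at time $t$. Both rules are arbitrary measurable functions, and may use the time and an independent random seed free of charge. We write $M_t$ for the state together with the seed. The machine has $B$ bits if it has at most $2^B$ states.

The risk of the decision on $X_{t+1}$ is

$$\rho_t=p\,P_{\rm miss}+L(1-p)\,P_{\rm false\ alarm},\qquad L>0 . \tag{3.1}$$

It is averaged over the prior law of $S$. Let $\rho_t^*$ be the least risk attainable with all of $X^t$.

### B. WHAT THE STATE CONTAINS

**Theorem 2.** For the detection problem there are positive constants $\kappa',c_0,d_0$ such that the following holds in the range (2.4). If a machine satisfies

$$\rho_t\le\rho_t^*+\delta^{\kappa'}\Big(\frac dn\Big)^3\qquad\text{for all } n\le t\le\delta^{-\kappa'}n, \tag{3.2}$$

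then $D(M_n)\le\delta$.

The machine is asked only for binary decisions. It need not produce an estimate or a posterior distribution, and it may keep everything that arrives after time $n$.

Appendix B proves the theorem by showing that good decisions imply good prediction of the later observations. The average of those observations is a noisy copy of $S$, so the second form of Theorem 1 applies.

**Corollary.** Fix $\tau\ge1$, let $n=\lceil\tau d\rceil$, and let $d\to\infty$. Suppose that $\sup_{t\ge n}(\rho_t-\rho_t^*)\to0$. Then, with probability tending to one, a list of $2n$ vectors computed from $(M_n,S)$ approximates all but $o(n)$ of the observations with relative error $o(1)$. Moreover, the number of bits satisfies $B/(nd)\to\infty$.

*Proof.* Theorem 2 applies for every fixed $\delta$, so $D(M_n)\to0$. Now use Markov's inequality and (2.3). ∎

About $(1-p)n$ of the observations contained no signal. The machine must remember almost all of these as well.

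## IV. THE SIZE OF A NEARLY OPTIMUM DETECTOR

### A. A CUBE-ROOT LAW

Let $B(d,\epsilon)$ be the least number of bits in a machine with $\rho_t\le\rho_t^*+\epsilon$ for every $t\ge0$.

**Theorem 3.** For the detection problem there are positive constants such that, for $d\ge d_0$ and $d^{-c_0}\le\epsilon\le\epsilon_0$,

$$c\,d^2\epsilon^{-1/3}\ \le\ B(d,\epsilon)\ \le\ C\,d^2\epsilon^{-1/3}\log d . \tag{4.1}$$

For the lower bound, apply Theorem 2 with $\delta=1/2$ and $n=\lfloor d(2^{-\kappa'}/\epsilon)^{1/3}\rfloor$. Inequality (2.3) then gives $B\ge nd/2-n\log_2(2n)$.

### B. A MACHINE OF THIS SIZE

The upper bound is proved in Appendix C. The machine works in three stages.

1. It records about $d\epsilon^{-1/3}$ observations, and applies the Bayes rule to the record.
2. It replaces the record by a vector and a $d\times d$ matrix which describe a quadratic approximation to the log posterior. Later observations are added to these.
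3. After $d^2$ observations it stops learning.

Once $n$ is much larger than $d\epsilon^{-1/3}\log d$, this machine holds $o(nd)$ bits, and (2.3) rules out reconstruction. The exponent 3 in (3.2) therefore cannot be reduced.

## V. SUMMARY AND OPEN QUESTIONS

### A. RESULTS

In the model (2.1) and the range (2.4), a nearly sufficient statistic contains nearly all of the observations. For on-off signals the same is true of the state of any nearly optimum detector. For a small tolerance $\epsilon$ in the range of Theorem 3, such a detector must retain its observations until about $d\epsilon^{-1/3}$ have arrived. After that it can replace them by a quadratic summary.

### B. PROBLEMS FOR FURTHER STUDY

1. The exponents $\kappa$ and $\kappa'$ have not been optimized. The exact number of bits needed per stored coordinate is not determined here, nor is the need for the factor $\log d$ in (4.1).
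2. Our decoder samples from a conditional distribution, and we make no claim that it is efficient. For which natural machines can the observations be recovered in polynomial time?
3. When $n$ is a larger power of $d$, a tensor of order three or more takes less room than the sample. Theorem 1 does not describe that range.

## APPENDIX A. PROOF OF THEOREM 1

Norms of matrices and tensors are Frobenius norms unless marked "op". We take $c_0\le1/30$.

Put $x_i=X_i/\sqrt d$ and $\beta=d^{-2/5}$. Call a learning sequence *regular* if

$$|\langle x_i,x_j\rangle-1_{i=j}|\le\beta\ \text{ for all } i,j,\qquad \Big\|\sum_i x_ix_i^T\Big\|_{\rm op}\le C\tau . \tag{A.1}$$

By Bernstein's inequality and the usual norm bound for a gaussian matrix [Ref. 15], $X^n$ is regular except with probability $\exp(-d^{c})$.

### 1. Sums of Nearly Orthogonal Cubes

**Lemma 1.** Let $(x_i)$ and $(x_j')$ be regular, and let $|q_i|,|q_j'|\le C$. Put $\Delta_i=\min_{j,\pm}\|x_i\pm x_j'\|^2$. Then

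$$\Big\|\sum_i q_ix_i^{\otimes3}-\sum_j q_j'x_j'^{\otimes3}\Big\|^2\ \ge\ \frac12\sum_iq_i^2\Delta_i-Cnd^{-1/10}.$$

*Proof.* The Gram matrix of the cubes has diagonal entries $1+O(\beta)$. Its off-diagonal row sums satisfy $\sum_{j\ne i}|\langle x_i,x_j\rangle|^3\le C\beta\tau$. Hence

$$\Big\|\sum_i q_ix_i^{\otimes3}\Big\|^2=(1+O(\beta\tau))\sum_i q_i^2, \tag{A.2}$$

and likewise for the primed family.

Let $a_{ij}=\langle x_i,x_j'\rangle$ and fix $i$. Since $\sum_ja_{ij}^2\le C\tau$, at most $C\tau\beta^{-2/3}$ indices have $|a_{ij}|>\beta^{1/3}$. The Gram matrix of the corresponding $x_j'$ has operator norm at most $1+C\tau\beta^{1/3}$. The sum of $a_{ij}^2$ over these indices is therefore at most $1+C\tau\beta^{1/3}$. The other indices contribute at most $C\tau\beta^{1/3}$ to $\sum_j|a_{ij}|^3$. As $\tau\beta^{1/3}\le d^{-1/10}$,

$$\sum_j|a_{ij}|^3\le\max_j|a_{ij}|+Cd^{-1/10}.$$

In the same way $\sum_i|a_{ij}|^3\le1+Cd^{-1/10}$.

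Expand the squared norm in the lemma, and bound the cross term using $2|q_iq_j'|\le q_i^2+q_j'^2$. The result is at least

$$\sum_iq_i^2\big(1-\max_j|a_{ij}|\big)-Cnd^{-1/10}.$$

Finally, $\Delta_i\le2(1-\max_j|a_{ij}|)+2\beta$. ∎

### 2. Derivatives of the Log Posterior

Let $g(y,r)=\ln E\exp(Zy-Z^2r)$. The log density of $S$ given $X^n$ is

$$\ell(s)=\text{const}-\tfrac12\|s\|^2+\sum_ig(y_i,r),\qquad y_i=\langle x_i,s\rangle,\quad r=\frac{\|s\|^2}{2d}.$$

Up to sign, the derivatives of $g$ are joint cumulants of the bounded variables $Z$ and $Z^2$ under a tilted law. Each derivative is therefore bounded. Put $q_i(s)=\partial_y^3g(y_i,r)$.

**Lemma 2.** For a regular sequence and every $s\in\mathbb R^d$,

$$\|\nabla^2\ell(s)\|_{\rm op}\le C\tau,\qquad\Big\|\nabla^3\ell(s)-\sum_iq_i(s)x_i^{\otimes3}\Big\|\le C\tau .$$

In particular $\|\nabla^3\ell\|\le C\sqrt n$.

*Proof.* Let a subscript $i$ refer to the law $\pi_z\propto P(Z=z)\exp(zy_i-z^2r)$. Put $b=s/d$ and $V=\sum_i\mathrm{Var}_i(Z^2)$. We first show that

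$$V\|b\|^2\le C\tau,\qquad V\|b\|^3\le C\tau . \tag{A.3}$$

For two amplitudes $z,z'$ we have $\pi_z\pi_{z'}\le Ce^{-|w|}$, where $w=(z-z')y_i-(z^2-z'^2)r$. Hence

$$\pi_z\pi_{z'}(z^2-z'^2)^2r^2\le C(1+y_i^2).$$

Summing over pairs and over $i$ gives $Vr^2\le C(n+\tau\|s\|^2)$. Since $r^2=\|s\|^2\|b\|^2/4$, the first bound follows when $\|s\|^2\ge d$. When $\|s\|^2<d$ it follows from $V\le Cn$.

The second bound follows from the first unless $\|b\|$ exceeds a large constant. In that case $|y_i|\le2d\|b\|$ is small compared with $r=d\|b\|^2/2$. Thus $|w|\ge cr$ whenever $z^2\neq z'^2$, and $V\le Cn\,e^{-cd\|b\|^2}$. This proves (A.3).

With $W_i=Zx_i-Z^2b$, differentiation gives

$$\nabla^2\ell=-I+\sum_i\big[\mathrm{Cov}_i(W_i)-d^{-1}E_i(Z^2)\,I\big],$$

$$\nabla^3\ell=\sum_iE_i(W_i-E_iW_i)^{\otimes3}-\frac3d\,\mathrm{Sym}\Big(I\otimes\sum_i\mathrm{Cov}_i(Z^2,W_i)\Big).$$

The Hessian bound follows from (A.1) and (A.3).

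Expand the first sum in $\nabla^3\ell$. The terms without $b$ give $\sum q_ix_i^{\otimes3}$. The coefficients $\gamma_i$ of $x_i\otimes x_i\otimes b$ satisfy $\gamma_i^2\le C\,\mathrm{Var}_i(Z^2)$. Since $\|\sum\gamma_ix_ix_i^T\|^2\le C\tau\sum\gamma_i^2$, these terms have total norm at most $C\sqrt{\tau V}\,\|b\|\le C\tau$. The terms with two or three factors $b$ have coefficients at most $C\,\mathrm{Var}_i(Z^2)$ in absolute value, so they contribute at most $C\tau$ by (A.3).

The last term of $\nabla^3\ell$ has norm at most $Cd^{-1/2}(\sqrt{\tau n}+V\|b\|)$. This is at most $C\tau$, because $V\|b\|\le\sqrt V\sqrt{V\|b\|^2}\le C\sqrt{n\tau}$. The final assertion follows from (A.2). ∎

### 3. Smoothing Nearly Preserves the Third Derivative

**Lemma 3.** Let $e^\ell$ be a smooth probability density with $\|\nabla^2\ell\|_{\rm op}\le K$ and $\|\nabla^3\ell\|\le\Gamma$. For $0<u\le1/(2K)$ put

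$$\Phi(y)=\ln E\,e^{\ell(y+\sqrt u\,G)},\qquad\mu_y(ds)\propto e^{\ell(s)-\|s-y\|^2/2u}\,ds .$$

Then $\|\nabla^3\Phi(y)-E_{\mu_y}\nabla^3\ell\|\le22\,uK\,\Gamma$ for every $y$.

*Proof.* Expectations, and the mean-square norm $\|\cdot\|_2$, refer to $\mu_y$. The negative log density of $\mu_y$ has Hessian at least $I/(2u)$. The Brascamp–Lieb inequality [Ref. 16] therefore gives

$$\mathrm{Var}f\le2u\,E\|\nabla f\|^2. \tag{A.4}$$

Let $U_1,U_2$ be centered vector functions with Lipschitz constants $K_1,K_2$. By (A.4), $\mathrm{Cov}\,U_j\preceq2uK_j^2I$. A second application gives $\mathrm{Var}(U_1^TAU_2)\le16u^2K_1^2K_2^2\|A\|^2$ for every matrix $A$. Apply duality to each component of a centered tensor function $R$. This yields

$$\|E[R\otimes U_1]\|\le\sqrt{2u}\,K_1\|R\|_2,\qquad\|E[R\otimes U_1\otimes U_2]\|\le4uK_1K_2\|R\|_2 . \tag{A.5}$$

Put $H=E\nabla^2\ell$ and $\xi=s-Es$, and write $U=\nabla\ell-E\nabla\ell=H\xi+R$. Two applications of (A.4) give

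$$\|\nabla^2\ell-H\|_2\le\sqrt{2u}\,\Gamma,\qquad\|R\|_2\le2u\Gamma .$$

We have $\nabla\Phi=E\nabla\ell=(Es-y)/u$. The laws $\mu_y$ form an exponential family with natural parameter $y/u$. Differentiating both expressions twice,

$$\nabla^3\Phi=u^{-2}E[U\otimes\xi\otimes\xi]=u^{-3}E\,\xi^{\otimes3}.$$

Substituting $U=H\xi+R$ and using (A.5), we get $\|\nabla^3\Phi\|\le uK\|\nabla^3\Phi\|+8\Gamma$. Hence $\|\nabla^3\Phi\|\le16\Gamma$ and $\|E\xi^{\otimes3}\|\le16u^3\Gamma$.

On the other hand, differentiating the definition of $\Phi$ under the expectation gives

$$\nabla^3\Phi=E\nabla^3\ell+3\,\mathrm{Sym}\,E[(\nabla^2\ell-H)\otimes U]+E\,U^{\otimes3}.$$

By (A.5) the middle term has norm at most $6uK\Gamma$. For the last term write

$$U^{\otimes3}=(H\xi)^{\otimes3}+R\otimes U\otimes U+H\xi\otimes R\otimes U+H\xi\otimes H\xi\otimes R .$$

Its mean has norm at most $16(uK)^3\Gamma+24(uK)^2\Gamma\le16uK\Gamma$. ∎

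### 4. Completion of the Proof

Write $X=X^n$ and $Y_u=S+\sqrt u\,G$. Let $\zeta>0$ be smaller than a suitable constant, and put

$$\eta=\zeta/\tau,\qquad \iota=I(Y_\eta;X\mid M).$$

Let $\Phi_X$ and $\Phi_M$ be the log densities of $Y_u$ given $X$ and given $M$.

*Step 1: the gradients agree.* De Bruijn's identity [Ref. 17] states that the derivative of the entropy of $Y_u$ is half its Fisher information. Apply it conditionally on $X$ and on $M$. Since $\nabla\Phi_M(Y_u)=E[\nabla\Phi_X(Y_u)\mid M,Y_u]$, we obtain

$$-\frac{d}{du}I(Y_u;X\mid M)=\tfrac12E\|\nabla\Phi_X(Y_u)-\nabla\Phi_M(Y_u)\|^2 .$$

Fix $u\in[\eta,2\eta]$ at which this expectation is at most $2\iota/\eta$.

Let $X'$ be a conditionally independent copy of $X$ given $(M,S)$, with $G$ independent of all these variables. The decoder samples $X'$ and outputs the list $\{\pm X_j'\}$. Because $(X',M,Y_u)$ and $(X,M,Y_u)$ have the same law,

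$$E\|\nabla\Phi_X(Y_u)-\nabla\Phi_{X'}(Y_u)\|^2\le8\iota/\eta . \tag{A.6}$$

*Step 2: the third derivatives agree.* Let $\mathcal R$ be the event that both sequences are regular. Put $T=E_G\nabla^3\Phi_X(Y_u)$, and define $T'$ similarly.

Bessel's inequality for the Hermite polynomials of degree two states that $Ef(G)^2\ge\frac12\|E\nabla^2f(G)\|^2$. Condition on $(X,X',S)$ and apply it to each component of the difference in (A.6). We obtain

$$E\,1_{\mathcal R}\|T-T'\|^2\le16\,\iota/\eta^3 .$$

*Step 3: the observations agree, with weights.* Draw $\tilde S$ from $\mu_{Y_u}$, which is the law of $S$ given $(X,Y_u)$. Put $\bar q_i=E[q_i(\tilde S)\mid X,S]$. On $\mathcal R$, Lemmas 2 and 3 give

$$\Big\|T-\sum_i\bar q_ix_i^{\otimes3}\Big\|\le C(\zeta\sqrt n+\tau),$$

and likewise for $T'$. By Lemma 1,

$$E\,1_{\mathcal R}\frac1n\sum_i\bar q_i^{\,2}\Delta_i\le C\Big(\frac{\iota\tau^2}{d\zeta^3}+\zeta^2+d^{-1/10}\Big). \tag{A.7}$$

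*Step 4: the weights are seldom small.* Let $q_i^\circ=\psi(\langle x_i,S\rangle)$, where $\psi(y)=\partial_y^3g(y,\frac12)$. The triples $(X,Y_u,\tilde S)$ and $(X,Y_u,S)$ have the same law. Thus $\tilde S$ is standard normal and $E\|\tilde S-S\|^2\le4ud$. Since $\partial_y^3g$ is Lipschitz, (A.1) gives

$$E\,1_{\mathcal R}\frac1n\sum_i(\bar q_i-q_i^\circ)^2\le C(\zeta+1/d). \tag{A.8}$$

The tilted variance $\partial_y^2g(y,\frac12)$ is positive and tends to zero as $y\to\infty$. Hence $\psi$ is not identically zero. It is a ratio of finite sums of real exponentials, with positive denominator. It therefore has finitely many real zeros, each of finite order, and $|\psi(y)|\ge ce^{-C|y|}$ for large $|y|$.

Given $(S,Z_i)$, the variable $\langle x_i,S\rangle$ is normal with mean $Z_i\|S\|^2/d$ and variance $\|S\|^2/d$. Consequently, for some $c_1>0$ and all $0<\alpha<1$,

$$P(|q_i^\circ|\le\alpha)\le C\alpha^{c_1}+e^{-cd}. \tag{A.9}$$

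On $\mathcal R$ the $\Delta_i$ are bounded. The complement of $\mathcal R$ contributes at most $\exp(-d^c)$ to their mean, by the Schwarz inequality. Combining (A.7)–(A.9),

$$D(M)\le C\alpha^{c_1}+C\alpha^{-2}\Big(\frac{\iota\tau^2}{d\zeta^3}+\zeta+d^{-1/10}\Big). \tag{A.10}$$

Since $\delta\le1/2$, powers of $\delta$ absorb constants. Choose in turn $\alpha=\delta^{\kappa_1}$, $\zeta=\delta^{\kappa_2}$, and $\kappa\ge\kappa_2$, each exponent large compared with the one before. Then choose $c_0$ small.

Adding noise cannot increase information, so either hypothesis of Theorem 1 gives $\iota\le\delta^\kappa d/\tau^2$. Each of the four terms in (A.10) is then at most $\delta/4$. ∎

## APPENDIX B. PROOF OF THEOREM 2

### 1. Reduction to a Known Signal

For a $\sigma$-field $\mathcal A$, put $m=E[\theta\mid\mathcal A]$ and $\mathrm{mmse}(\mathcal A)=E\|\theta-m\|^2$. Let $W=\theta+N$ with fresh noise $N$, and define

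$$\gamma(\mathcal A)=\mathrm{mmse}(\mathcal A)-\mathrm{mmse}(\mathcal A,W).$$

The identity of Guo, Shamai, and Verdú [Ref. 18] reads

$$I(\theta;W\mid\mathcal A)=\tfrac12\int_0^1\mathrm{mmse}(\mathcal A,\sqrt v\,\theta+N)\,dv.$$

The integrand is nonincreasing, so

$$\mathrm{mmse}(\mathcal A)-\gamma(\mathcal A)\le2I(\theta;W\mid\mathcal A)\le\mathrm{mmse}(\mathcal A). \tag{B.1}$$

Let $r(A,m)$ be the risk of declaring a signal on the region $A\subset\mathbb R^d$ when the signal equals $m$. Let $A_m$ be the optimum region, which is a halfspace for $m\ne0$. Put $e(A,m)=r(A,m)-r(A_m,m)$.

**Lemma 4.**

(a) The true risk of an $\mathcal A$-measurable region $A$ differs from $E\,r(A,m)$ by at most $C\sqrt{\gamma(\mathcal A)}$.

(b) If $\mathcal A$ contains $X^t$ with $t\ge d$, then $c\le\|m\|\le2\sqrt\lambda$ except with probability $C/d$.

(c) Suppose that the norms of $m$ and $m'$ lie in this interval, and let $u,u'$ be their directions. Then for every region $A$ and every vector $\hat m$,

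$$e(A,m)+e(A,m')\ge c\|u-u'\|^2,\qquad e(A_{\hat m},m)\le C\|\hat m-m\|^2 .$$

*Proof.* (a) The mean divergence of the law of $W$ given $\mathcal A$ from $N(m,I)$ equals $\frac12\mathrm{mmse}(\mathcal A)-I(\theta;W\mid\mathcal A)$. By (B.1) this is at most $\gamma/2$. Apply Pinsker's inequality.

(b) Let $\bar X$ be the mean of the first $t$ observations. Its norm is at most $C$ except with probability $e^{-cd}$, and $E(\langle\theta,\bar X\rangle-p\lambda)^2\le C/d$. By Jensen's inequality the last bound also holds with $m$ in place of $\theta$. This gives the lower bound. The upper bound follows from $E(\|m\|-\sqrt\lambda)_+^2\le E(\|\theta\|-\sqrt\lambda)^2\le C/d$.

(c) We have $A_m=\{f>0\}$, where $f(x)=\langle u,x\rangle-b$ and $|b|\le C$. Define $f'$ and $b'$ similarly. With $\varphi$ the standard normal density,

$$e(A,m)=L(1-p)\int_{A\triangle A_m}|e^{\|m\|f}-1|\,\varphi .$$

Wherever $ff'<0$, the region $A$ disagrees with one of the two halfspaces. Thus

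$$e(A,m)+e(A,m')\ge c\int_{ff'<0}\min(|f|,|f'|,1)\,\varphi .$$

Let $\omega=\|u-u'\|$, and take orthonormal coordinates $x_1,x_2$ along $u+u'$ and $u-u'$. Then

$$f+f'=\sqrt{4-\omega^2}\,x_1-(b+b'),\qquad f-f'=\omega x_2-(b-b').$$

On the set where $|f-f'|-|f+f'|\ge\omega/2$, the two functions have opposite signs and magnitudes at least $\omega/4$. It suffices to show that this set has gaussian measure at least $c\omega$.

Suppose that $\omega\le1$. Then $|f-f'|\ge\omega$ for $x_2$ in one of the intervals $\pm[1,2]$. Also $|f+f'|\le\omega/2$ for $x_1$ in an interval of length at least $\omega/2$ at bounded distance from zero. If instead $\omega>1$, the set contains $\{|x_1|\le1,\ x_2\ge C\}$. This proves the first inequality.

For the second, $r(A_{\hat m},m)$ is a smooth function of $\|\hat m\|$ and $\langle\hat m,m\rangle$. Its Hessian in $\hat m$ has bounded operator norm on a ball of fixed radius about the minimizer $\hat m=m$. Outside that ball, use the boundedness of the risk. ∎

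### 2. Good Decisions Determine the Posterior Mean

Let $\kappa$ be the constant of Theorem 1, and put

$$T=n+\Big\lceil\frac{4n}{p^2\lambda\delta^\kappa}\Big\rceil,\qquad k=\lceil d^{4/5}\rceil .$$

Suppose that $\rho_t\le\rho_t^*+\epsilon$ for $n\le t<n+T$. The symbol "ave" denotes an average over these $t$.

Let $\mathcal F_t$ be generated by $X^t$ and the seed. Write $m_t$ and $\gamma_t$ for the corresponding quantities, and $u_t$ for the direction of $m_t$.

We first bound $\gamma_t$. Sum the next $k$ observations, divide by $kp$, and add noise to bring the noise variance up to one. The result is $(\nu/kp)\theta+N$, where $\nu$ is binomial with parameters $k$ and $p$. Conditionally on $(\theta,\mathcal F_t)$, it can be coupled to equal $W$, with overall failure probability at most $Ck^{-1/2}$.

Apply to it the estimator $E[\theta\mid\mathcal F_t,W]$, projected onto the ball of radius $2\sqrt\lambda$. The Schwarz inequality gives

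$$\mathrm{mmse}(\mathcal F_{t+k})\le\mathrm{mmse}(\mathcal F_t,W)+Ck^{-1/4}.$$

Summing over $t$ and telescoping,

$$\operatorname{ave}\gamma_t\le\lambda k/T+Ck^{-1/4}\le Cd^{-1/5}. \tag{B.2}$$

At the times $n,n+k,n+2k,\dots$ define a *hint* by capping $\|m_t\|$ at $2\sqrt\lambda$ and rounding to a multiple of $1/d$. Let $\mathcal M_t$ be generated by $M_n$, by $X_{n+1},\dots,X_t$, and by the hints up to time $t$. The machine's decision region $A_t$ is $\mathcal M_t$-measurable. Together, $\mathcal M_t$ and $X^n$ generate $\mathcal F_t$.

Lemma 4(a) gives $E\,e(A_t,m_t)\le\epsilon+C\sqrt{\gamma_t}$. Apply parts (b) and (c) to two conditionally independent copies of $m_t$ given $\mathcal M_t$. They share the region $A_t$, so

$$E\|u_t-E[u_t\mid\mathcal M_t]\|^2\le C(\epsilon+\sqrt{\gamma_t}+1/d).$$

The process $m_t$ is a martingale with total variance at most $\lambda$. Hence the latest hint estimates $\|m_t\|$ with average squared error at most $C(k/T+1/d)$. Estimate $m_t$ by the hint times $E[u_t\mid\mathcal M_t]$. With (B.2), this yields

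$$\operatorname{ave}\,[\mathrm{mmse}(\mathcal M_t)-\mathrm{mmse}(\mathcal F_t)]=\operatorname{ave}E\|m_t-E[m_t\mid\mathcal M_t]\|^2\le C(\epsilon+d^{-1/10}). \tag{B.3}$$

### 3. Application of Theorem 1

Revealing $Z_{t+1}$ and using (B.1), we have

$$\begin{aligned}I(X_{t+1};X^n\mid\mathcal M_t)&\le I(W;X^n\mid\mathcal M_t)\\&=I(\theta;W\mid\mathcal M_t)-I(\theta;W\mid\mathcal F_t)\\&\le\tfrac12[\mathrm{mmse}(\mathcal M_t)-\mathrm{mmse}(\mathcal F_t)+\gamma_t].\end{aligned}$$

The hints have total entropy at most $C(T/k)\ln d$. The chain rule, (B.2), and (B.3) therefore give

$$I(X_{n+1},\dots,X_{n+T};X^n\mid M_n)\le CT(\epsilon+d^{-1/10}). \tag{B.4}$$

Now let $\nu$ count the signals among these $T$ observations. It is independent of $(S,X^n,M_n)$, and conditioning on it increases the left side of (B.4) by at most $\ln(T+1)$.

Given $\nu>0$, the sum of the $T$ observations is a multiple of $S+\sqrt{Td/(\lambda\nu^2)}\,G$. With probability at least $1/2$ we have $\nu\ge pT/2$. Hence

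$$I(S+\sqrt\eta\,G;X^n\mid M_n)\le CT(\epsilon+d^{-1/10}),\qquad\eta=\frac{4d}{p^2\lambda T}\le\frac{\delta^\kappa}{\tau}.$$

Since $T\le C\delta^{-\kappa}\tau d$, Theorem 1 applies as soon as $\epsilon+d^{-1/10}\le c\,\delta^{2\kappa}\tau^{-3}$. This holds for $\epsilon=\delta^{\kappa'}\tau^{-3}$ when $\kappa'$ is large and $c_0$ is small. A large $\kappa'$ also ensures that $n+T\le\delta^{-\kappa'}n$. ∎

## APPENDIX C. THE UPPER BOUND IN THEOREM 3

Let $n_0=\lceil C_0\epsilon^{-1/3}\rceil d$, where $C_0$ is a large constant, and put $h=p^{-1}\sqrt{d/n_0}$. We first treat the times $2n_0\le t\le d^2$ in exact arithmetic.

### 1. An Affine Approximation to the Score

Form two preliminary estimates of the signal,

$$v=\frac1{pn_0}\sum_{i\le n_0}X_i,\qquad v'=\frac1{pn_0}\sum_{n_0<i\le2n_0}X_i .$$

Set $v_i=v'$ for $i\le n_0$, and $v_i=v$ for $i>n_0$. Within each of these two groups, the observations are independent and identically distributed given $\theta$ and the group's preliminary estimate.

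Let $\sigma(y)=pe^y/(1-p+pe^y)$ and $y_i=\langle X_i,\theta\rangle-\|\theta\|^2/2$. The gradient of the log posterior density of $\theta$ is

$$\Sigma_t(\theta)=\sum_{i\le t}\sigma(y_i)(X_i-\theta)-\frac d\lambda\,\theta .$$

Put $\hat y_i=\langle X_i,v_i\rangle-\lambda/2$, and define the remainder

$$R_i=\sigma(y_i)-\sigma(\hat y_i)-\sigma'(\hat y_i)\langle X_i,\theta-v_i\rangle .$$

Taylor's theorem gives $|R_i|\le C\langle X_i,\theta-v_i\rangle^2+C\,|\|\theta\|^2-\lambda|$. Therefore

$$E\|R_iX_i\|^2\le C(dh^4+1). \tag{C.1}$$

To evaluate the conditional mean of $R_iX_i$, first suppose that

$$\|\theta\|^2=\lambda,\qquad\|v_i-\theta\|=h,\qquad v_i-\theta\perp\theta . \tag{C.2}$$

Then $\hat y_i=y_i+h\xi$, where $\xi$ is standard normal and independent of $y_i$. It follows that $R_i=\frac12\sigma''(y_i)h^2\xi^2+O(h^3|\xi|^3)$.

The mean of $R_iX_i$ lies in the plane of $\theta$ and $v_i$. Its component along $v_i-\theta$ is $ER_i\xi=O(h^3)$, because $E\xi^3=0$. Its component along $\theta$ is $\alpha\theta$, where $\alpha=O(h^2)$ depends only on $p,\lambda,h$.

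The actual pair $(\theta,v_i)$ is within $O(d^{-1/2})$, in every fixed moment, of a pair satisfying (C.2). The conditional mean is locally Lipschitz in this pair, with a constant polynomial in $\|\theta\|$ and $\|v_i\|$. That constant does not depend on $d$, as one sees by taking the inner product with a unit vector and differentiating. Hence

$$E\big\|E[R_iX_i\mid\theta,v_i]-\alpha\theta\big\|^2\le C(h^6+1/d). \tag{C.3}$$

For a large constant $\Lambda$, define the vector $b_t$ and the symmetric matrix $H_t$ by the identity in $\theta$

$$b_t-H_t\theta=\sum_{i\le t}\big[\sigma(\hat y_i)+\sigma'(\hat y_i)\langle X_i,\theta-v_i\rangle\big]X_i-\Big(t(p-\alpha)+\frac d\lambda\Big)\theta-\Lambda t\,(\langle v,\theta\rangle-\lambda)\,v .$$

Both are computed from the record at time $2n_0$. Afterward they are updated from $v$ and the new observation alone. The error of this approximation is

$$\Sigma_t(\theta)-(b_t-H_t\theta)=\sum_{i\le t}(R_iX_i-\alpha\theta)-\sum_{i\le t}(\sigma(y_i)-p)\,\theta+\Lambda t\,(\langle v,\theta\rangle-\lambda)\,v .$$

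For the first sum, use (C.1), (C.3), and conditional independence within each group. For the second, use $E[\sigma(y_i)\mid\theta]=p$. The last term has mean square at most $Ct^2/d$. Since $d\le th^2$,

$$E\|\Sigma_t(\theta)-(b_t-H_t\theta)\|^2\le Ct^2(h^6+1/d). \tag{C.4}$$

### 2. Invertibility of $H_t$

We use the following standard bound [Ref. 15, Theorem 5.39 and Remark 5.40]. Take $j\ge d$ independent, identically distributed vectors in $\mathbb R^d$ with bounded subgaussian norm. Except with probability $2e^{-d}$, their empirical second-moment matrix is within $C\sqrt{d/j}$ of its mean in operator norm.

Apply this conditionally to the vectors $\sqrt{\sigma'(\hat y_i)}\,X_i$ in each group. Except with probability $\exp(-d^c)$,

$$\big\|H_t/t-(pI-J+\Lambda\theta\theta^T)\big\|_{\rm op}\le Ch,\qquad J=E[\sigma'(y_i)X_iX_i^T\mid\theta].$$

On $\theta^\perp$, the matrix $J$ acts as the scalar $E[\sigma(1-\sigma)\mid\theta]\le p-p^2$. The vector $\theta$ is an eigenvector of $J$ with bounded eigenvalue. Choosing first $\Lambda$ and then $C_0$ large, we obtain

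$$H_t\succeq\tfrac12p^2t\,I . \tag{C.5}$$

The machine uses the region $A_{\hat m}$ with $\hat m=H_t^{-1}b_t$. If $H_t$ is singular it decides arbitrarily.

### 3. The Risk

Adjoin independent copies $W_1,W_2,\dots$ of $\theta+N$ to $\mathcal F_t$. The successive reductions in mean-square error total at most $\lambda$. Hence, for some $j\le\sqrt d$, the field $\mathcal A$ generated by $\mathcal F_t$ and $W_1,\dots,W_j$ has $\gamma(\mathcal A)\le\lambda d^{-1/2}$.

The gradient of the log posterior given $\mathcal A$ is $\Sigma_t(\theta)+\sum_{l\le j}(W_l-\theta)$. Its conditional mean given $\mathcal A$ is zero, by integration by parts. The added sum has mean square $jd\le d^{3/2}$. With $m=E[\theta\mid\mathcal A]$, inequality (C.4) thus gives

$$E\|b_t-H_tm\|^2\le Ct^2(h^6+d^{-1/2}).$$

On the event (C.5), the mean square of $\hat m-m$ is therefore at most $C(h^6+d^{-1/2})$.

Both the machine's region and the Bayes region are $\mathcal A$-measurable. Lemma 4 now gives

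$$\rho_t-\rho_t^*\le C(h^6+d^{-1/4})\le\epsilon/2,$$

provided that $C_0$ is large and $c_0<1/4$.

At time $d^2$ the machine fixes $\hat m$ permanently at the sample mean divided by $p$. Then $E\|\hat m-\theta\|^2\le C/d$. By Lemma 4(c), its risk is thereafter within $C/d$ of the risk with $\theta$ known, and hence within $C/d$ of every later Bayes risk.

### 4. Finite Precision

Except with probability $\exp(-d^c)$, all stored numbers are bounded by a fixed power of $d$. Round them to multiples of $d^{-C}$, so that each takes $O(\log d)$ bits.

For $t<2n_0$, the machine replaces each recorded number by a uniform point of its rounding cell and applies the Bayes rule. Given the signal and the amplitudes, the coordinates are independent unit-variance normals. The replacement therefore changes their joint law by at most $Cn_0d\cdot d^{-C}\le1/d$ in total variation.

For later times there are at most $d^2$ updates. By (C.5), rounding changes $\hat m$ by at most $1/d$ when the exponent $C$ is large. Thus the excess risk is at most $\epsilon$ at every time.

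The record holds $2n_0d$ numbers, and the other registers hold $O(d^2)$. The total is $O(d^2\epsilon^{-1/3}\log d)$ bits. ∎
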